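\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\linspan}{\operatorname{span}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\DBS}{D_{\mathrm{BS}}}
\newcommand{\dd}{\mathrm{d}}
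\newcommand{\dyad}[2]{\lvert #1\rangle\!\langle #2\rvert}
\newcommand{\ketbra}[1]{\dyad{#1}{#1}}

\title{A Rank-Two Proof of the Static--Dynamic Separation\\ for Quantum Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pure-state trajectory of a quantum diffusion retains at least as much source information as the Belavkin--Staszewski envelope of its density operators. Qian and Qian showed that depolarizing trajectories of a qubit pair can follow this envelope, while in every dimension $d\ge3$ there are pairs whose trajectories must leave it. Their proof of the separation produces a finite optimizer and locates its atoms through the equality case of the operator Jensen inequality. We give a direct proof that uses no optimizer. The excess information is a mean squared residual. Its anti-Hermitian part gives a lower bound that is the same for every refinement, and for a noncommuting pair this bound can vanish only if all current branches lie in the range of one operator of rank at most two. The separation therefore holds for every noncommuting pair whose average has rank at least three, starting from any finite representation. We also give short proofs of qubit exactness and of the structure theorem behind the equal-information schedule.
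\end{abstract}

\section{Introduction}
An information schedule specifies how much a diffusion should remember about its source after each step. In a quantum diffusion with a pure-state record, that amount depends on how the mixed output of each step is decomposed into pure states. The decomposition is constrained: it has to be assembled, branch by branch, from the record already produced.

\citet{qian2026} formalize this constraint through a clock $V_\xi(a)$, the least source information reachable from a representation $\xi$ by a depolarizing step of retention $a$. They invert the clock to obtain schedules and compare it with the Belavkin--Staszewski (BS) envelope $B$, which depends only on the density operators. The theorem showing that the constraint matters is their higher-dimensional obstruction (Theorem~12 there). For two distinct nonorthogonal pure states in dimension $d\ge3$, partially depolarized, a further partial step from any BS-optimal representation has $V_\xi(a)>B$.

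Their proof has several layers. Weak compactness and lower semicontinuity give an optimal refinement, and a moment formulation with Carath\'eodory's theorem makes it finite. The operator Jensen inequality gives $V_\xi\ge B$, and its equality case places optimal atoms in eigenspaces of a likelihood operator. These eigenspaces are then determined at both noise levels, and Bloch geometry yields a contradiction.

We replace all of these layers by one inequality and one rank count. The excess $I(X{:}K')-B$ is an average of squares $\|LQ-s(Q)Q\|_2^2$. Here $Q$ is the output pure state, the matrix $L$ is determined by the density operators, and $s$ is a score function that depends on the refinement. Since $s$ is real, it disappears when we take the anti-Hermitian part. What is left is linear in $Q$, so its mean on each branch $P_k$ is prescribed by the channel. The excess is thus bounded away from zero unless
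\begin{equation}
 L\,\cD_a(P_k)\ \text{is Hermitian for every }k.
\label{eq:intro}
\end{equation}
For noncommuting states $L^\dagger-L\ne0$. Condition \eqref{eq:intro} then says that this operator has rank at most two and contains every branch in its range. Three independent branches make that impossible.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A direct proof of the obstruction.} The complete argument, in Appendices~\ref{app:bound} and~\ref{app:highd}, uses Taylor's formula for $z\log z$, convexity of a squared norm, and elementary linear algebra. It needs no compactness, operator convexity, or description of minimizers.
\item \textbf{A stronger separation.} The two states may be any noncommuting pair whose average has rank at least three, and the current representation need not be optimal. The gap comes with an explicit lower bound.
\item \textbf{Short proofs of the companion theorems.} The same residual identity gives qubit exactness. Independently, one finite-dimensional convex set gives the structure of $V_\xi$ and the minimax schedule.
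\end{itemize}

\section{Related work}
The model, the clock, and the statements that we reprove are due to \citet{qian2026}, whose proof of the obstruction is the only earlier one we know. For the companion theorems we keep two of their constructions, the Bloch chord and the moment coordinates, and shorten the reasoning around them. Reading a constrained entropy optimum off the lower boundary of a compact convex hull is a standard method, used by \citet{witsenhausen1975} and in the theory of convex roofs \citep{uhlmann2010}.

The BS divergence \citep{belavkin1982} is the least classical relative entropy from which two states can be prepared \citep{matsumoto2010}. \citet{matsumoto2013} proves essential uniqueness of the optimal preparation, \citet{lanier2025} give an elementary construction of it, and \citet{dekeijzer2025} treat general measures on pure states. Remainders in BS data processing are studied by \citet{bluhm2020} and \citet{yang2026}. Closest to our method, \citet[Theorem~3.4 and Sections~4.1--4.2]{matsumoto2010} compares classical Fisher information with that of the right logarithmic derivative, integrates along the segment between two states, and observes equality for linearly independent pure states. Lemma~\ref{lem:identity} is his argument with the remainder kept, by the completion of squares familiar from operator Schwarz inequalities \citep{lieb1974,jencova2010}. The steps we add are the elimination of the score on each branch (Proposition~\ref{prop:bound}) and the rank count (Lemma~\ref{lem:rank}).

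\section{Trajectory model and reachable information}
We follow the notation of \citet{qian2026}, with natural logarithms. The source $X$ takes finitely many values, with probabilities $p_x>0$. A \emph{finite trajectory representation} $\xi$ of an ensemble $\cE=\{p_x,\rho_x\}$ on $\mathbb C^d$ consists of distinct rank-one projectors $P_k=\ketbra{\phi_k}$, $1\le k\le m$, and a record $K$ with conditional law $q(k|x)$ such that
\begin{equation}
 \rho_x=\sum_kq(k|x)P_k .
\end{equation}
We discard unused branches, so that $\pi_k:=P(K=k)>0$, and write $J=I(X{:}K)$. The average state is $\bar\rho=\sum_xp_x\rho_x=\sum_k\pi_kP_k$. Depolarization with retention $a\in[0,1]$ sends a state $\rho$ to $\cD_a(\rho)=a\rho+(1-a)\id/d$, and we put $\cE_a=\{p_x,\cD_a(\rho_x)\}$.

\begin{definition}[Refinements and the clock]
A refinement of $\xi$ at retention $a$ is a family of Borel probability measures $\nu_k$ on the rank-one projectors with
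\begin{equation}
 \int Q\,\nu_k(\dd Q)=\cD_a(P_k)\qquad(1\le k\le m).
\label{eq:barycenter}
\end{equation}
Given $(X,K)$, the next record $K'$ has law $\nu_K$. The clock $V_\xi(a)$ is the infimum of $I(X{:}K')$ over all refinements.
\end{definition}
Refinements exist by the spectral theorem. Recording extra labels along with $K'$ can only increase the information, so our lower bounds cover labelled records too.

\section{Static benchmark and the branchwise gap}
For states $\rho\ge0$ and $\sigma>0$, and for an ensemble with $\bar\rho>0$, set
\begin{equation}
 \DBS(\rho\|\sigma)=\Tr[\sigma A\log A],\quad A=\sigma^{-1/2}\rho\sigma^{-1/2},
 \qquad B(\cE)=\sum_xp_x\DBS(\rho_x\|\bar\rho),
\end{equation}
where $0\log0=0$. A representation is \emph{BS-optimal} if its information equals $B$. For a matrix $M$ we write $\im M=(M-M^\dagger)/(2i)$ and $\|M\|_2^2=\Tr[MM^\dagger]$.

Fix $\xi$ and $a<1$, so that $\sigma:=\cD_a(\bar\rho)>0$. For $0\le t<1$ define
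\begin{equation}
 \Delta_x=\cD_a(\rho_x)-\sigma,\qquad
 L_{x,t}=\Delta_x(\sigma+t\Delta_x)^{-1},\qquad
 w_{x,t}(k)=(1-t)\pi_k+t\,q(k|x)>0 .
\label{eq:L}
\end{equation}
The inverse exists because $\sigma+t\Delta_x\ge(1-t)\sigma$. None of these quantities depends on a refinement.

\begin{proposition}[Branchwise gap bound]
\label{prop:bound}
For every finite trajectory representation $\xi$ and $0\le a<1$,
\begin{equation}
 V_\xi(a)-B(\cE_a)\ \ge\
 \sum_xp_x\int_0^1(1-t)\sum_kw_{x,t}(k)\,
 \bigl\|\im\bigl(L_{x,t}\cD_a(P_k)\bigr)\bigr\|_2^2\,\dd t .
\label{eq:bound}
\end{equation}
\end{proposition}
The proof writes the excess information of a refinement as a mean squared residual, drops the Hermitian part, and averages with \eqref{eq:barycenter} (Appendix~\ref{app:bound}). In particular $V_\xi(a)\ge B(\cE_a)$. For a pair of qubit states, equality can be maintained along the whole path.

\begin{theorem}[Qubit exactness; Theorem 11 of Qian and Qian]
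\label{thm:qubit}
Let $\cE$ consist of two distinct qubit states on the Bloch line $c+\mathbb Rv$, where $\|v\|=1$ and $c\perp v$. For $0\le\lambda\le1$, the pure states with Bloch vectors
\begin{equation}
 n_\pm(\lambda)=\lambda c\pm h_\lambda v,\qquad h_\lambda=\sqrt{1-\lambda^2\|c\|^2},
\end{equation}
carry a unique representation $\xi_\lambda$ of $\cE_\lambda$, and it is BS-optimal. If $0\le\lambda'<\lambda\le1$ and $a=\lambda'/\lambda$, then $\eta:=ah_\lambda/h_{\lambda'}\in[0,1]$, and flipping the sign with probability $(1-\eta)/2$ refines $\xi_\lambda$ into $\xi_{\lambda'}$. Consequently $V_{\xi_\lambda}(a)=B(\cE_{\lambda'})$.
\end{theorem}
The residual vanishes whenever the atoms form a basis, as two distinct pure qubit states do (Appendix~\ref{app:qubit}). Our main theorem shows that a third independent branch rules out equality for noncommuting pairs.

\begin{theorem}[Obstruction from rank three]
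\label{thm:main}
Suppose that $\rank\bar\rho\ge3$ and that $[\rho_x,\bar\rho]\ne0$ for some $x$. Then, for every finite trajectory representation $\xi$ of $\cE$ and every $0<a<1$, the right side of \eqref{eq:bound} is positive. In particular,
\begin{equation}
 V_\xi(a)>B(\cE_a).
\end{equation}
\end{theorem}

\paragraph{Proof idea.}
Noncommutativity makes $L=L_{x,t}$ non-Hermitian. If the $k$th term of \eqref{eq:bound} vanishes, then $L^\dagger-L$ is a multiple of $\dyad{L\phi_k}{\phi_k}-\dyad{\phi_k}{L\phi_k}$. Its range then has dimension at most two and contains $\phi_k$. This range does not depend on $k$, so the terms cannot all vanish. Appendix~\ref{app:highd} has the details.

For a binary source the commutator hypothesis is just $[\rho_0,\rho_1]\ne0$. The original obstruction is the following special case, which was stated for BS-optimal $\xi_\lambda$.

\begin{corollary}[Higher-dimensional obstruction; Theorem 12 of Qian and Qian]
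\label{cor:highd}
Let $d\ge3$, and let $\cE$ consist of two distinct nonorthogonal pure states with priors $p$ and $1-p$, where $0<p<1$. If $0<\lambda'<\lambda<1$, then every finite trajectory representation $\xi_\lambda$ of $\cE_\lambda$ has
\begin{equation}
 V_{\xi_\lambda}(\lambda'/\lambda)>B(\cE_{\lambda'}).
\end{equation}
Thus no refinement of $\xi_\lambda$ at retention $\lambda'/\lambda$ is BS-optimal for $\cE_{\lambda'}$.
\end{corollary}

\section{Convex structure and information scheduling}
The preceding results use no regularity of $V_\xi$. Constructing a schedule does require it, and it too has a short proof.

\begin{theorem}[Structure of the clock; Theorem 4 of Qian and Qian]
\label{thm:clock}
For every finite trajectory representation $\xi$, the function $V_\xi$ is convex, continuous, and nondecreasing on $[0,1]$, with
\begin{equation}
 V_\xi(0)=0,\qquad V_\xi(1)=J,\qquad 0\le V_\xi(a)\le aJ .
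\end{equation}
Each value is attained by a refinement with at most $md^2+1$ output atoms.
\end{theorem}
The graph of $V_\xi$ is the lower boundary of a planar section of a compact convex set. This gives attainment, finite support, convexity, and continuity together. Monotonicity and the linear bound follow from convexity and the endpoint values, so neither weak convergence of measures nor auxiliary channels are needed (Appendix~\ref{app:clock}).

For successive records $K_0,\ldots,K_T$, write $J_n=I(X{:}K_n)$. The \emph{reverse burden} of step $n$ is $c_n=I(X{:}K_{n-1}|K_n)$.

\begin{corollary}[Least-noise and minimax schedules; Theorems 5, 7 and Corollary 6 of Qian and Qian]
\label{cor:schedule}
For $0\le\tau<J$ there is a largest retention at which some refinement has information at most $\tau$, and $V_\xi=\tau$ there. If $J_0>0$ and $T\ge1$, successive steps of this kind realize $J_n=(1-n/T)J_0$ and $c_n=J_0/T$. Among $T$-step trajectories with the same $J_0$ and with $J_T=0$, this burden vector minimizes $\max_nc_n$ and $\sum_nf(c_n)$ for every convex $f$. For strictly convex $f$ it is the only minimizer.
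\end{corollary}

\section{Discussion and conclusion}
The static--dynamic separation comes from a linear necessary condition: to reach the envelope, the channel output of every branch must become Hermitian after multiplication by $L_{x,t}$. For a noncommuting pair under depolarization, the branches meeting this condition span at most two dimensions. Neither hypothesis of Theorem~\ref{thm:main} can be omitted. Theorem~\ref{thm:qubit} gives equality at rank two, and commuting states represented in a common eigenbasis give equality in every dimension.

The proof of Proposition~\ref{prop:bound} applies unchanged to any channel whose average output is faithful, so it also offers a test for other noise models. We do not claim that \eqref{eq:bound} gives the true size of the gap.

\medskip
\paragraph{Reproducibility.}
All statements are proved in the appendices. No proof relies on a result of \citet{qian2026} or on numerical computation.

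\subsection*{AI use statement}
A large language model developed the arguments and wrote this paper. The proofs have not been checked in a proof assistant.

\clearpage
\appendix

\section{Proof of the branchwise gap bound}
\label{app:bound}

\begin{lemma}[Residual identity]
\label{lem:identity}
Let $\mu$ and $\mu'$ be probability measures on the rank-one projectors, with barycenters $\sigma>0$ and $\rho$ and with bounded density $r=\dd\mu'/\dd\mu$. Put $\Delta=\rho-\sigma$ and, for $0\le t<1$,
\[
 \mu_t=(1-t)\mu+t\mu',\qquad s_t=\frac{r-1}{1-t+tr},\qquad
 \sigma_t=\sigma+t\Delta,\qquad L_t=\Delta\sigma_t^{-1}.
\]
Then
\begin{equation}
 \DKL(\mu'\|\mu)-\DBS(\rho\|\sigma)
 =\int_0^1(1-t)\int\|L_tQ-s_t(Q)Q\|_2^2\,\mu_t(\dd Q)\,\dd t .
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
Taylor's formula at $z=1$ gives
\[
 z\log z=z-1+\int_0^1(1-t)\frac{(z-1)^2}{1-t+tz}\,\dd t
\]
for $z>0$, and the formula also holds at $z=0$. Apply it to $r$ and integrate against $\mu$. Apply it also to $A=\sigma^{-1/2}\rho\sigma^{-1/2}$ and take the trace against $\sigma$, using
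\[
 (A-\id)\bigl((1-t)\id+tA\bigr)^{-1}(A-\id)=\sigma^{-1/2}\Delta\sigma_t^{-1}\Delta\sigma^{-1/2}.
\]
In both cases the term $z-1$ contributes zero, and we obtain
\begin{equation}
 \DKL(\mu'\|\mu)=\int_0^1(1-t)\int s_t^2\,\dd\mu_t\,\dd t,\qquad
 \DBS(\rho\|\sigma)=\int_0^1(1-t)\Tr[\Delta\sigma_t^{-1}\Delta]\,\dd t .
\label{eq:two}
\end{equation}
Now $\int Q\,\dd\mu_t=\sigma_t$, and $\int s_tQ\,\dd\mu_t=\Delta$ because $s_t\mu_t=\mu'-\mu$. Expanding the square with $Q^2=Q$ and $\Tr Q=1$ gives
\begin{align*}
 \int\|L_tQ-s_tQ\|_2^2\,\dd\mu_t
 &=\Tr[L_t\sigma_tL_t^\dagger]-2\re\Tr[L_t\Delta]+\int s_t^2\,\dd\mu_t\\
 &=\int s_t^2\,\dd\mu_t-\Tr[\Delta\sigma_t^{-1}\Delta].
\end{align*}
Subtracting the two formulas in \eqref{eq:two} proves \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Take any refinement. Let $\mu=\sum_k\pi_k\nu_k$ and $\mu^x=\sum_kq(k|x)\nu_k\le\mu/p_x$. Their barycenters are $\sigma$ and $\cD_a(\rho_x)$, and
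\[
 I(X{:}K')-B(\cE_a)=\sum_xp_x\bigl[\DKL(\mu^x\|\mu)-\DBS(\cD_a(\rho_x)\|\sigma)\bigr].
\]
Apply Lemma~\ref{lem:identity} with $\mu'=\mu^x$, so that $L_t=L_{x,t}$ and $\mu_t=\sum_kw_{x,t}(k)\nu_k$. For each $k$,
\[
 \int\|L_tQ-s_t(Q)Q\|_2^2\,\nu_k(\dd Q)
 \ \ge\ \int\|\im(L_tQ)\|_2^2\,\nu_k(\dd Q)
 \ \ge\ \bigl\|\im\bigl(L_t\cD_a(P_k)\bigr)\bigr\|_2^2 .
\]
The first step holds because $\|M\|_2\ge\|\im M\|_2$ and $s_t(Q)Q$ is Hermitian. The second is convexity of the squared norm together with \eqref{eq:barycenter}. Hence $I(X{:}K')-B(\cE_a)$ is at least the right side of \eqref{eq:bound}. That quantity does not depend on the refinement, so we may take the infimum.
\end{proof}

\section{Proof of the higher-dimensional obstruction}
\label{app:highd}

\begin{lemma}[Rank count]
\label{lem:rank}
Let $0<a<1$ and let $L$ be a non-Hermitian matrix. The unit vectors $\phi$ for which $L\,\cD_a(\ketbra{\phi})$ is Hermitian span a space of dimension at most two.
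\end{lemma}

\begin{proof}
For such a vector $\phi$, put $\chi=L\phi$. Hermiticity of $a\dyad{\chi}{\phi}+\frac{1-a}{d}L$ means that
\[
 \dyad{\chi}{\phi}-\dyad{\phi}{\chi}=\frac{1-a}{ad}\,(L^\dagger-L)\ne0 .
\]
The left side has range $\linspan\{\phi,\chi\}$. Indeed, if $\phi$ and $\chi$ are independent, then $(\langle\phi|u\rangle,\langle\chi|u\rangle)$ takes every value in $\mathbb C^2$ as $u$ varies. Otherwise the left side is a nonzero multiple of $\ketbra{\phi}$. So the range of the fixed matrix $L^\dagger-L$ has dimension at most two and contains every such $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $x$ with $[\rho_x,\bar\rho]\ne0$, and let $0\le t<1$. Since
\[
 [\Delta_x,\sigma+t\Delta_x]=a^2[\rho_x,\bar\rho]\ne0,
\]
the matrix $L_{x,t}$ is a product of two noncommuting Hermitian matrices, and so it is not Hermitian. The vectors $\phi_k$ span the range of $\bar\rho$, which has dimension at least three. By Lemma~\ref{lem:rank}, $\im(L_{x,t}\cD_a(P_k))\ne0$ for some $k$. All the weights $w_{x,t}(k)$ are positive. The integrand for this $x$ in \eqref{eq:bound} is therefore positive throughout $[0,1)$, and the other terms are nonnegative.
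\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:highd}]
The average $\cD_\lambda(\bar\rho)\ge(1-\lambda)\id/d$ of $\cE_\lambda$ has rank $d\ge3$. Commuting rank-one projectors are equal or orthogonal, so
\[
 [\cD_\lambda(\rho_0),\cD_\lambda(\bar\rho)]=\lambda^2(1-p)[\rho_0,\rho_1]\ne0 .
\]
Apply Theorem~\ref{thm:main} to $\cE_\lambda$ with $a=\lambda'/\lambda$, noting that $\cD_a\circ\cD_\lambda=\cD_{\lambda'}$.
\end{proof}

\section{Binary qubits: vanishing of the residual}
\label{app:qubit}

\begin{proof}[Proof of Theorem~\ref{thm:qubit}]
First, any representation whose vectors $\phi_1,\ldots,\phi_d$ form a basis is BS-optimal. To see this, apply Lemma~\ref{lem:identity} to the law of $P_K$ and its conditional law given $X=x$. Let $F$ have columns $\phi_k$, and let $D$ and $S$ be diagonal with entries $\mu_t(\{P_k\})$ and $s_t(P_k)$. Then $\sigma_t=FDF^\dagger$ and $\Delta=FSDF^\dagger$, so $L_t=FSF^{-1}$. Thus $L_tP_k=s_t(P_k)P_k$, and the right side of \eqref{eq:identity} is zero.

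The line $c+\mathbb Rv$ contains two points of the Bloch ball, so $\|c\|<1$ and $h_\lambda>0$. Both states of $\cE_\lambda$ lie on the chord with endpoints $n_\pm(\lambda)$, which determines $\xi_\lambda$ uniquely. Both endpoints have positive marginal weight: for $\lambda>0$ the average lies strictly between two distinct points of the chord, and for $\lambda=0$ it is the midpoint. The two state vectors form a basis, so $\xi_\lambda$ is BS-optimal.

Finally, $a^2h_\lambda^2=a^2-\lambda'^2\|c\|^2\le h_{\lambda'}^2$ gives $\eta\in[0,1]$, and
\[
 a\,n_\pm(\lambda)=\frac{1+\eta}{2}\,n_\pm(\lambda')+\frac{1-\eta}{2}\,n_\mp(\lambda').
\]
This is \eqref{eq:barycenter} for the stated transition. Its output represents $\cE_{\lambda'}$ on $n_\pm(\lambda')$, so it equals $\xi_{\lambda'}$ by uniqueness. Hence $V_{\xi_\lambda}(a)\le B(\cE_{\lambda'})$, and Proposition~\ref{prop:bound} gives the reverse inequality.
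\end{proof}

\section{Proofs for the clock and the schedule}
\label{app:clock}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
For a probability vector $\alpha\in\mathbb R^m$ and a rank-one projector $Q$, set
\[
 g(\alpha)=\DKL\Bigl(\sum_k\alpha_kP(X=\cdot\,|K=k)\Bigm\|p\Bigr),\qquad
 Z(\alpha,Q)=\bigl(\alpha_1Q,\ldots,\alpha_mQ,\,g(\alpha)\bigr).
\]
The map $Z$ is continuous on a compact set, so the convex hull $\cC$ of its image is compact. The traces of the $m$ Hermitian entries sum to one, so $\cC$ lies in a real affine space of dimension $md^2$. With $M(a)=(\pi_k\cD_a(P_k))_{k=1}^m$, we claim that
\begin{equation}
 V_\xi(a)=\min\{y:(M(a),y)\in\cC\}.
\label{eq:roof}
\end{equation}

Given a refinement, let $\alpha(K')$ be the posterior law of $K$ given $K'$. Since $X\to K\to K'$ is a Markov chain,
\[
 \bigl(M(a),I(X{:}K')\bigr)=\mathbb E\,Z\bigl(\alpha(K'),K'\bigr)\in\cC .
\]
Conversely, Carath\'eodory's theorem writes any $(M(a),y)\in\cC$ as a convex combination $\sum_\ell\beta_\ell Z(\alpha_\ell,Q_\ell)$ of at most $md^2+1$ terms. Taking traces shows that $W(\ell|k)=\beta_\ell\alpha_{\ell k}/\pi_k$ is a stochastic kernel, and $\sum_\ell W(\ell|k)Q_\ell=\cD_a(P_k)$. The label $\ell$ has probability $\beta_\ell$ and posterior $\alpha_\ell$, so its mutual information with $X$ is $y$. Recording only $Q_\ell$ gives a refinement with information at most $y$. This proves \eqref{eq:roof}, attainment, and the bound on atoms.

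Since $M$ is affine and $\cC$ is convex and compact, \eqref{eq:roof} shows that $V_\xi$ is convex and lower semicontinuous. It is also upper semicontinuous at each $a$, because it lies below its chords from $a$ to $0$ and from $a$ to $1$.

At $a=0$, one decomposition of $\id/d$ serves every branch, so $V_\xi(0)=0$. At $a=1$, the identity $\int\Tr[QP_k]\,\nu_k(\dd Q)=1$ forces $\nu_k=\delta_{P_k}$, and the $P_k$ are distinct, so $V_\xi(1)=J$. Convexity and nonnegativity now give
\[
 V_\xi(\theta a)\le\theta V_\xi(a)\le V_\xi(a)\qquad(0\le\theta\le1).
\]
This is monotonicity, and the case $a=1$ is the linear bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
By continuity and $V_\xi(0)\le\tau<V_\xi(1)$, the set $\{a:V_\xi(a)\le\tau\}$ has a largest element, and $V_\xi=\tau$ there. The output of a finite optimal refinement is again a finite trajectory representation, so the step can be repeated with targets $(1-n/T)J_0$.

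Along any trajectory, the chain rule and the Markov property give $c_n=J_{n-1}-J_n$. If $J_T=0$, the burdens therefore have mean $J_0/T$. Their maximum is at least this mean, and Jensen's inequality gives $\sum_nf(c_n)\ge Tf(J_0/T)$. The constant vector attains both bounds, and for strictly convex $f$ no other vector attains the second.
\end{proof}

\end{document}
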